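# Exponential Lower Bounds for Identifying Strict Prefix Transducers with One Symbol of Output Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wakatsuki and Tomita showed that *strict prefix deterministic finite state transducers* (*SPDFST*'s for short) are polynomial time identifiable in the limit from positive data. In an SPDFST, the outputs of two transitions leaving a state differ at the first position. We show that their theorem fails, over unbounded alphabets, if these outputs may differ at the first *or second* position. Let the input and output alphabets have at least two and three symbols respectively, and let $k\ge16$ be the product of their sizes. Every algorithm identifying the wider class makes $2^{\Omega(k)}$ implicit errors of prediction on some presentation of a target that is itself an SPDFST and whose examples have length $O(k)$. For $\ell\ge k^2$, the optimal number of errors on examples of length at most $\ell$ rises from $\Theta(k\ell)$ to $\ell^{\Theta(k)}$, which is also the order for arbitrary transducers with $k$ transitions. Over unbounded alphabets, deciding consistency with a positive sample becomes NP-complete, and negative data do not restore polynomial time identifiability by finite state transducers.

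## 1 Introduction

Yokomori [11] defined polynomial time identifiability in the limit from positive data by bounding both the update time and the number of implicit errors of prediction. He identified strictly deterministic automata with a number of errors linear in the size of the target times the length of the longest example. Wakatsuki and Tomita [9] carried polynomial time identifiability over to SPDFST's and gave characteristic samples of polynomial size for them.

An SPDFST is subject to two main restrictions. A transition is determined by the first symbols of its input and output. In addition, transitions leaving the same state begin with different output symbols. The second restriction resembles the onward form of Oncina et al. [7], in which outputs are emitted as early as possible. Since that form is only a normalization for subsequential transducers, one might expect a bounded delay in the output to be harmless.

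We show that a delay of one symbol already destroys polynomial time identifiability. Emitting a symbol before or after a branching does not change the translation, but it does change the first symbols of the transitions. A transducer can use this choice to carry one hidden bit. For $k$ as in the abstract, we prove the following about the class with delay one.

- It forces $2^{\Omega(k)}$ errors and characteristic samples of cardinality $2^{\Omega(k)}$ (Theorem 1). Similarly small changes to the other conditions of [9] also destroy polynomial time identifiability (Corollary 1).
- For $\ell\ge k^2$, the optimal number of errors on examples of length at most $\ell$ is $\ell^{\Theta(k)}$, against $\Theta(k\ell)$ for SPDFST's (Theorem 2). For algorithms of the kind used in [9] and $\ell\ge k^3$, the lower bound can be forced before any longer example appears (Theorem 3).
- Its consistency problem is NP-complete (Theorem 4). It is not polynomial time identifiable by finite state transducers even from positive and negative data (Theorem 5).

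The failure of polynomial bounds requires the alphabets to grow. Except in Theorem 4 and part of Corollary 1, one of the two alphabets may stay fixed.

The closest earlier lower bound known to us is due to Bex et al. [4, Theorem 3.2]. It gives exponential characteristic samples for deterministic regular expressions in which each of $n$ symbols may occur $2n+3$ times. Theorem 1(b) uses their device of deleting a single word, although here no label is repeated. Theorem 5 adapts the target languages and the approximate fingerprint argument of Angluin [2]. Lexicographic orders are familiar from ordinal bounds on mind changes [1], and Lemma 3 is a quantitative version of an argument of Shinohara [8].

## 2 Basic Definitions and Notation

For a nonempty string $x$, let $\mathrm{first}(x)$ be its first symbol. We write $\varepsilon$ for the empty string, $\mathrm{lcp}(x,x')$ for the longest common prefix, and $x^{-1}w$ for $w$ with its prefix $x$ removed. The *length* of a pair $(x,y)$ is $|x|+|y|$.

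A *finite state transducer* (*FST*) $T=(Q,\Sigma,\Delta,\delta,q_0,F)$ has a finite set $\delta\subseteq Q\times\Sigma^*\times\Delta^*\times Q$ of transitions. Its language $L(T)$ consists of the input-output pairs of its *successful* paths, which lead from $q_0$ to $F$. The *label* of a transition $(p,x,y,q)$ with $x,y\neq\varepsilon$ is $(\mathrm{first}(x),\mathrm{first}(y))$.

A *positive presentation* of a nonempty language $L$ is a sequence $w_1,w_2,\dots$ whose set of terms is $L$. An algorithm starts with a conjecture $T_0$ and outputs an FST $T_i$ after reading $w_i$. It *identifies* $L$ if, on every positive presentation, its conjectures stabilize on an FST accepting $L$. It makes an *implicit error of prediction* (an *error* for short) on $w_i$ if $w_i\notin L(T_{i-1})$. It is *consistent* if always $w_1,\dots,w_i\in L(T_i)$, and *conservative* if it changes its conjecture only after an error.

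*Polynomial time identification* is meant in the sense of [11]. The update time must be polynomial in the size of the target and the total length of the data read. The number of errors must be polynomial in the size of the target and the length of the longest example read.

A finite set $R\subseteq L$ is a *characteristic sample* of $L$ for a class $\mathcal C$ if every $H\in\mathcal C$ with $R\subseteq L(H)$ satisfies $L\subseteq L(H)$.

Unless stated otherwise, all transducers are over $\Sigma$ and $\Delta$, where
$$|\Sigma|\ge2,\qquad |\Delta|\ge3,\qquad k=|\Sigma||\Delta|\ge16,\qquad n=\lfloor|\Sigma|/2\rfloor\,\lfloor|\Delta|/3\rfloor .$$
Thus $k/15\le n\le k/6$ and $n\ge2$.

## 3 Delayed Prefix Deterministic Finite State Transducers

The definition of [9] can be stated as follows. An FST is an SPDFST iff it satisfies these conditions.

1. Every transition has a nonempty input and a nonempty output.
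2. The inputs of distinct transitions leaving a state have different first symbols.
3. The outputs of distinct transitions leaving a state have different first symbols.
4. Distinct transitions have different labels.

**Definition 1.** *A* delayed prefix deterministic finite state transducer (DPDFST) *is an FST satisfying (1), (2), (4) and the following condition.*

(3′) *The outputs of distinct transitions leaving a state have the forms $vby$ and $vb'y'$, where $|v|\le1$ and $b,b'$ are different symbols.*

Let $\mathcal S$, $\mathcal D$ and $\mathcal F$ be the classes of SPDFST's, of DPDFST's, and of all FST's with at most $k$ transitions. By (4), we have $\mathcal S\subseteq\mathcal D\subseteq\mathcal F$.

For $1\le i\le n$, choose two symbols $a_i,b_i\in\Sigma$ and three symbols $\alpha_i,\beta_i,\gamma_i\in\Delta$ so that the $n$ sets $\{a_i,b_i\}\times\{\alpha_i,\beta_i,\gamma_i\}$ are pairwise disjoint. Let $\Gamma=\{0_i,1_i\mid 1\le i\le n\}$, and define homomorphisms $g$ and $h$ by
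$$g(0_i)=a_i,\qquad g(1_i)=b_i,\qquad h(0_i)=\gamma_i\alpha_i,\qquad h(1_i)=\gamma_i\beta_i .$$
For $u\in\Gamma^*$, put $\langle u\rangle=(a_1g(u),\beta_1h(u))$. This pair has length $3|u|+2$ and determines $u$. A bit string of length at most $n$ is regarded as a string over $\Gamma$ by giving its $i$-th bit the subscript $i$.

**Definition 2.** *A* two-track automaton *is a finite automaton whose transitions read strings over $\Gamma$. It has an initial state $q_0$, a single final state $q_F$, and states $e_i,f_i$ for $1\le i\le n$. Exactly one transition leaves $q_0$, none enters $q_0$, and none leaves $q_F$. Each of $e_i$ and $f_i$ has at most one outgoing transition beginning with $0_i$, at most one beginning with $1_i$, and no others. We put $e_{n+1}=f_{n+1}=q_F$.*

**Lemma 1.** *For every two-track automaton $A$, the language $\{\langle u\rangle\mid u\in L(A)\}$ is accepted by a DPDFST with the same transition graph. This DPDFST is an SPDFST if no transition leaves any $e_i$.*

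*Proof.* Put $\lambda(f_i)=\gamma_i$ for $1\le i\le n$, and $\lambda(q)=\varepsilon$ for all other states. Replace the transition $(q_0,u,q)$ by $(q_0,a_1g(u),\beta_1h(u)\lambda(q),q)$. Replace every other transition $(p,u,q)$ by
$$(p,\ g(u),\ \lambda(p)^{-1}h(u)\lambda(q),\ q).$$
By induction, a nonempty path from $q_0$ to $q$ reading $u$ acquires the input $a_1g(u)$ and the output $\beta_1h(u)\lambda(q)$. Since $\lambda(q_F)=\varepsilon$, the language is as claimed.

Conditions (1) and (2) are immediate. The possible labels are $(a_1,\beta_1)$ at $q_0$, then $(a_i,\gamma_i)$ and $(b_i,\gamma_i)$ at $e_i$, and $(a_i,\alpha_i)$ and $(b_i,\beta_i)$ at $f_i$. They are all different, which gives (4). The outputs at $e_i$ begin with $\gamma_i\alpha_i$ and $\gamma_i\beta_i$, and those at $f_i$ begin with $\alpha_i$ and $\beta_i$. Hence (3′) holds, and (3) can fail only at an $e_i$. ∎

The next lemma is the usual adversary argument, which goes back to Gold [5].

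**Lemma 2.** *Suppose that an algorithm identifies each of the nonempty languages $L_1\subset\dots\subset L_N$, and let $w_j\in L_j-L_{j-1}$ for $2\le j\le N$. On some positive presentation of $L_N$, it makes an error on each of $w_2,\dots,w_N$.*

*Proof.* Start with the empty sequence. For $j=2,\dots,N$, continue the current sequence, whose terms lie in $L_{j-1}$, as a presentation of $L_{j-1}$. Stop when the conjecture accepts exactly $L_{j-1}$, and append $w_j$. Finally, continue the sequence as a presentation of $L_N$. ∎

We next prepare the upper bounds. A sequence $w_1,w_2,\dots$ of pairs is *$\mathcal C$-elastic* if, for each $j$, some $H_j\in\mathcal C$ accepts $w_1,\dots,w_{j-1}$ but not $w_j$. Every subsequence of such a sequence is again $\mathcal C$-elastic.

**Lemma 3.** *Every $\mathcal F$-elastic sequence is finite. If its terms have length at most $\ell$, it has at most $\big((k+2)(\ell+1)^2\big)^{4k+2}$ terms.*

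*Proof.* After deleting unreachable states, we may assume that each $H_j$ has its states in $\{0,\dots,k\}$ and initial state $0$. Regard such an FST as a set of *items*, namely its transitions and its final states. Each $H_j$ has at most $2k+1$ items. For a set $G$ of items, let $\nu(G)$ be the least $j$ with $w_j\notin L(G)$, if there is one.

Form a tree whose root is the empty set. A node $G$ has children if it has at most $2k$ items and $\nu(G)$ is defined. They are obtained by adding one new item, which is either a final state or a transition whose input and output are substrings of those of $w_{\nu(G)}$. This tree is finite.

Fix $j$. Every node $G\subseteq H_j$ has $\nu(G)\le j$. If $\nu(G)<j$, then $H_j$ accepts $w_{\nu(G)}$ using some item outside $G$, so some child of $G$ is contained in $H_j$. Descending from the root in this way, we reach a node with $\nu(G)=j$. Thus the sequence has at most as many terms as the tree has nodes.

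If all lengths are at most $\ell$, a node has at most $b=(k+1)^2(\ell+1)^4+k+1$ children. The tree then has at most $(b+1)^{2k+1}$ nodes, and $b+1\le(k+2)^2(\ell+1)^4$. ∎

For SPDFST's, the merging and dividing operations of [9] give a much smaller bound.

**Lemma 4.** *An $\mathcal S$-elastic sequence $w_1,\dots,w_N$ of pairs of length at most $\ell$ satisfies $N\le3k\ell+2$.*

*Proof.* Say that $G$ *maps into* $H$ if there is a map $\varphi$ on states with the following properties. It preserves the initial state and sends final states to final states. For each transition $(p,x,y,q)$ of $G$, there is a path in $H$ from $\varphi(p)$ to $\varphi(q)$ with input $x$ and output $y$. This implies $L(G)\subseteq L(H)$.

For $0\le j<N$, we construct an SPDFST $G_j$ that accepts $w_1,\dots,w_j$ and maps into every SPDFST $H$ accepting these pairs. Note that $H_N$ is one such $H$.

Let $G_0$ consist of one nonfinal state. Given $G_{j-1}$, make the initial state final if $w_j=(\varepsilon,\varepsilon)$. Otherwise, add a transition carrying $w_j$ from the initial state to a new final state.

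Suppose that two transitions $(p,x,y,q)$ and $(p',x',y',q')$ now have the same label. By (4), their paths in any such $H$ begin with the same transition. By (2) and (3), the maximal common initial part of these paths has input $\bar x=\mathrm{lcp}(x,x')$ and output $\bar y=\mathrm{lcp}(y,y')$. In particular, $x=\bar x$ iff $y=\bar y$, and likewise for $x',y'$. Perform the following operations.

- Merge $p$ and $p'$, and replace the two transitions by $(p,\bar x,\bar y,s)$, where $s$ is a new state.
- If $x\ne\bar x$, add $(s,\bar x^{-1}x,\bar y^{-1}y,q)$. Otherwise, merge $s$ with $q$. Treat $x',y',q'$ in the same way.

No accepted pair is lost, and the result still maps into every such $H$. The total input length of the transitions decreases, so repeating this step ends in an FST $G_j$ satisfying (1) and (4). Distinct transitions leaving a state of $G_j$ have different labels, so their paths in $H_N$ begin with distinct transitions leaving one state. Hence $G_j$ also satisfies (2) and (3). Moreover, its inputs have length at most $\ell$, and each noninitial state is entered by a transition.

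Since $G_{j-1}$ maps into $H_j$, it rejects $w_j$, and so $L(G_{j-1})\ne L(G_j)$. It also maps into $G_j$, say by $\varphi$. Therefore each label of $G_{j-1}$ occurs in $G_j$, with an input that is a prefix of its former input. Let $m_j$ be the number of labels that are new in $G_j$ or whose inputs have become shorter. Then $\sum_jm_j\le k\ell$. The transition of any other label is the image under $\varphi$ of a transition of $G_{j-1}$. Hence at most $m_j$ states lie outside the image of $\varphi$.

Let $\Psi_j$ be the number of states of $G_j$ plus the number of its nonfinal states. We have $\Psi_j\le\Psi_{j-1}+2m_j$. If $m_j=0$, then $\varphi$ is onto on both states and transitions. As the languages differ, it must merge two states or send a nonfinal state to a final one, so $\Psi_j<\Psi_{j-1}$. Since $\Psi_0=2$ and $\Psi_j\ge1$, at most $2k\ell+1$ steps have $m_j=0$. At most $k\ell$ steps have $m_j>0$, and thus $N-1\le3k\ell+1$. ∎

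## 4 Identifying DPDFST's

### 4.1 The Number of Errors

Let $K=\{\langle u\rangle\mid u\in\{0,1\}^n\}$. All its members have length $3n+2$. By Lemma 1, using only the states $f_i$ besides $q_0$ and $q_F$, it is accepted by an SPDFST with $2n+1$ transitions, each carrying at most three symbols.

**Theorem 1.** (a) *Every algorithm identifying $\mathcal D$ makes at least $2^n-1$ errors on some positive presentation of $K$, whatever its running time.*

(b) *The only characteristic sample of $K$ for $\mathcal D$ is $K$ itself, which has $2^n$ members.*

*Proof.* Fix $t\in\{0,1\}^n$. Take the transition $(q_0,\varepsilon,e_1)$. For each $i$, let both bits lead from $f_i$ to $f_{i+1}$, and let the bit $t_i$ lead from $e_i$ to $e_{i+1}$.

(a) Whenever $t_i=0$, also let the bit $1$ lead from $e_i$ to $f_{i+1}$. This two-track automaton accepts the strings in $\{0,1\}^n$ that are lexicographically at least $t$. As $t$ decreases, Lemma 1 gives a strictly increasing chain of $2^n$ nonempty languages ending in $K$. Apply Lemma 2.

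(b) Instead, let the bit $1-t_i$ lead from $e_i$ to $f_{i+1}$ for every $i$, and delete the transition reading $t_n$ from $e_n$. This automaton accepts $\{0,1\}^n-\{t\}$. Thus a DPDFST accepts $K-\{\langle t\rangle\}$, and every characteristic sample must contain $\langle t\rangle$. ∎

The other three conditions are equally sensitive. Consider these weaker forms.

- (1′) Outputs may be empty, with $\mathrm{first}(\varepsilon)=\varepsilon$ counted as an extra symbol in (3) and (4).
- (2′) Condition (3′) holds for inputs in place of outputs.
- (4′) Each label belongs to at most two transitions.

**Corollary 1.** *Replace any one of (1)–(4) by its primed form and keep the other three. Over unbounded alphabets, the resulting class is not polynomial time identifiable in the limit from positive data.*

*Proof.* For (3′), use Theorem 1(a). For (2′), exchange inputs and outputs. For (4′), repeat the construction of Lemma 1 with $h(0_i)=\alpha_i$, $h(1_i)=\beta_i$ and $\lambda\equiv\varepsilon$.

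For (1′), choose all the symbols $a_i,b_i$ distinct, and put $g(0_i)=a_ic_i$ with new symbols $c_i$. Divide each transition $(e_i,a_ic_ix,y,q)$ into $(e_i,a_i,\varepsilon,s_i)$ and $(s_i,c_ix,y,q)$, where $s_i$ is new. The labels remain unique, and (3) now holds at $e_i$.

In each case, the proof of Theorem 1(a) gives $2^n-1$ errors. The target has $O(n)$ transitions of bounded length, and its examples have length $O(n)$. ∎

We now determine the dependence on the length of the examples. Let $\mathrm{err}(\mathcal C,\ell)$ be the least $N$ such that some algorithm identifying $\mathcal C$ makes, on every positive presentation of every target, at most $N$ errors on examples of length at most $\ell$.

**Theorem 2.** *For $\ell\ge2k$,*
$$(n-1)\lfloor\ell/6\rfloor\le\mathrm{err}(\mathcal S,\ell)\le3k\ell+2$$
*and*
$$(\ell/k)^n-1\le\mathrm{err}(\mathcal D,\ell)\le\mathrm{err}(\mathcal F,\ell)\le\big((k+2)(\ell+1)^2\big)^{4k+2}.$$
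*In particular, for $\ell\ge k^2$, the first quantity is $\Theta(k\ell)$ and the other two are $\ell^{\Theta(k)}$. The lower bound for $\mathcal D$ holds on a single target in $\mathcal S$ that does not depend on $\ell$.*

*Proof.* We use Wright's theorem [6,10]: an indexed family of nonempty recursive languages with no infinite elastic sequence is identifiable in the limit from positive data, with conjectures in the family. By Lemma 3, it applies to each $\mathcal C\in\{\mathcal S,\mathcal D,\mathcal F\}$. Make the algorithm consistent by replacing each inconsistent conjecture with the first member of $\mathcal C$ that accepts the data. The examples on which it errs then form a $\mathcal C$-elastic sequence. Lemmas 3 and 4, applied to those of length at most $\ell$, give the upper bounds.

For the lower bounds, put $r=\lfloor\ell/6\rfloor$. If $|u|\le r+n$, then $\langle u\rangle$ has length at most $\ell/2+k/2+2\le\ell$.

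For $\mathcal S$, let $t\in\{0,\dots,r\}^{n-1}$ and take the transitions
$$(q_0,\varepsilon,f_1),\qquad (f_n,0_n,f_n),\qquad (f_i,1_i,f_{i+1})\ \ (i\le n),\qquad (f_i,0_i0_n^{t_i},f_n)\ \ (i<n).$$
Decreasing one $t_i$ by one enlarges the language by a string of length at most $r+n$. This can be done $(n-1)r$ times, so Lemmas 1 and 2 give the bound.

For $\mathcal D$, let $t$ be a vector of $n$ nonnegative integers. Let $B_t$ have the transition $(q_0,0_1^{t_1},e_1)$ and, for $1\le i\le n$, the transitions
$$(e_i,0_i,f_i),\qquad (e_i,1_i0_{i+1}^{t_{i+1}},e_{i+1}),\qquad (f_i,0_i,f_i),\qquad (f_i,1_i,f_{i+1}),$$
where $0_{n+1}^{t_{n+1}}$ stands for $\varepsilon$. Write $u(v)=0_1^{v_1}1_1\cdots0_n^{v_n}1_n$. On $u(v)$, the automaton stays on the $e$-track while $v_i=t_i$. At the first difference, it moves to the $f$-track if $v_i>t_i$ and rejects otherwise. By Lemma 1, a DPDFST therefore accepts
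$$M_t=\{\langle u(v)\rangle\mid v\text{ is lexicographically at least }t\}.$$

List the vectors with $\sum_it_i\le r$ in decreasing lexicographic order. The languages $M_t$ increase along this list. Each contains the pair $\langle u(t)\rangle$, which has length at most $\ell$ and lies in no earlier language. The number of vectors is
$$\binom{r+n}{n}\ge\Big(\frac{r+n}{n}\Big)^n\ge(\ell/k)^n .$$
Lemma 2 gives the bound. The last language $M_0$ can be accepted with the $f$-track alone, hence by an SPDFST. ∎

The presentations given by Lemma 2 may contain long examples between the counted errors. The algorithm of [9] is consistent and conservative, and its conjectures belong to the target class. For such algorithms, no long examples are needed.

**Theorem 3.** *Let $\ell\ge k^3$. Every consistent and conservative algorithm that identifies $\mathcal D$ with conjectures in $\mathcal D$ makes, on some positive presentation of $M_0$, at least $(\ell/k)^n-1$ errors before reading any example longer than $\ell$.*

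*Proof.* Let $\sum_it_i\le r=\lfloor\ell/6\rfloor$, and let $R_t$ consist of the members of $M_t$ of length at most $\ell$. We first show that $R_t$ is a characteristic sample of $M_t$ for $\mathcal D$. We use the classical pumping argument for transducers (cf. [3]).

Suppose that $H\in\mathcal D$ accepts $R_t$ but not all of $M_t$. Let $T$ be the transducer obtained from $B_t$. Among its successful paths whose pairs $H$ rejects, choose $\pi$ with the least number $m$ of transitions.

For $1\le j\le m-n-2$, let $\pi_j$ consist of the first $j$ transitions of $\pi$. It ends in some $e_i$ or $f_i$. Each of the two transitions leaving that state extends $\pi_j$ to a successful path with at most $j+1+n<m$ transitions, so $H$ accepts both resulting pairs. Their inputs first differ just after the input of $\pi_j$. By (2), $H$ has a unique path from its initial state with exactly the input of $\pi_j$. These paths extend one another as $j$ grows.

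At most $k+1$ states of $H$ are reachable. If $m-n-2>4n(k+1)$, three values of $j$ therefore give the same pair of states of $T$ and $H$. Then $\pi=\rho_0\rho_1\rho_2\rho_3$, where $\rho_1$ and $\rho_2$ are nonempty cycles whose inputs $H$ also reads along cycles. By minimality, $H$ accepts the pairs of $\rho_0\rho_3$, $\rho_0\rho_1\rho_3$ and $\rho_0\rho_2\rho_3$. Let $y_i$ be the output of $\rho_i$, and let $z_i$ be the output of the corresponding path of $H$. By (2),
$$y_0y_3=z_0z_3,\qquad y_0y_1y_3=z_0z_1z_3,\qquad y_0y_2y_3=z_0z_2z_3 .$$
In the free group over $\Delta$, it follows that
$$y_0y_1y_2y_3=(y_0y_1y_3)(y_0y_3)^{-1}(y_0y_2y_3)=z_0z_1z_2z_3 .$$
Thus $H$ accepts the pair of $\pi$, a contradiction.

Hence $m\le4n(k+1)+n+2$. The pair of $\pi$ then has length at most $3(m+r)+2\le3k^2+\ell/2\le\ell$. It therefore belongs to $R_t$, which is again a contradiction. So $R_t$ is a characteristic sample.

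Now present the sets $R_t$ one after another, in decreasing lexicographic order of $t$. After $R_t$, all the data lie in $M_t$, and by consistency the conjectured language contains $M_t$. It must equal $M_t$, since a conservative algorithm keeps this conjecture on every continuation presenting $M_t$. The next set therefore causes an error. There are at least $(\ell/k)^n$ sets. ∎

*Remark.* Some restriction on the algorithm is necessary in Theorem 3. Let $A$ be a consistent algorithm identifying $\mathcal D$, and let $\ell$ be the greatest length read so far. Output the conjecture of $A$ if at most $2^k+\ell$ errors have been made, and an FST for $\Sigma^*\times\Delta^*$ otherwise. The number of errors never exceeds $2^k+\ell+1$.

This algorithm still identifies $\mathcal D$. Its errors are among the finitely many errors of $A$, and $\ell$ is unbounded for an infinite target. A finite target has at most $2^k$ members, since its successful paths have no cycles and are determined by their sets of transitions. In that case, consistency allows at most $2^k$ errors. In particular, Theorem 1(a) is optimal in Yokomori's measure, up to the constant in the exponent and an additive term linear in $\ell$.

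### 4.2 Update Time

If the number of errors may depend on the total length of the data, every consistent algorithm meets a polynomial error bound. The update time is then a separate obstacle. For SPDFST's, the construction in Lemma 4 finds in polynomial time a transducer accepting a given sample whenever one exists.

**Theorem 4.** *When the alphabets are part of the input, it is NP-complete to decide whether some DPDFST accepts all pairs in a given finite set $R$. Hence, unless $\mathrm P=\mathrm{NP}$, no consistent algorithm for DPDFST's over unbounded alphabets conjectures DPDFST's in polynomial update time.*

*Proof.* Deleting the transitions and states not used by $R$ leaves a witness of polynomial size, so the problem is in NP. This also shows that the second assertion follows from the first: run the algorithm on $R$ with a polynomial time limit, and check its last conjecture.

We reduce from 3SAT, where each clause has three literals on distinct variables. After repeatedly removing clauses with pure literals, we may assume that each variable occurs with both signs. All the symbols introduced below are distinct.

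Each occurrence $j$ of a literal receives some pairs, called its *tails*. The three occurrences in a clause $C$ receive, in order, the *main tails*
$$(c,\alpha_C),\qquad(cc0,\alpha_C\beta_C),\qquad(cc1,\alpha_C\beta'_C).$$
For each pair $P=\{j,j'\}$ of complementary occurrences with $j<j'$, give $j$ the tail $(d_P,\mu_P)$ and give $j'$ the tail $(d_P,\mu_P\mu_P)$. Put
$$R=\{(\iota_jx,\ o_j\gamma_Cy)\mid j\text{ is an occurrence in }C,\ (x,y)\text{ is a tail of }j\}.$$

Suppose that a DPDFST accepts $R$. Every $j$ has two tails that differ in their first input symbols and in their first output symbols. By (1) and (2), there is a transition $(q_0,\iota_j,v_j,p_j)$ with $v_j\in\{o_j,o_j\gamma_C\}$. Call $j$ *selected* if $v_j=o_j\gamma_C$.

If both members of a pair $P$ were selected, there would be transitions carrying $(d_P,\mu_P)$ and $(d_P,\mu_P\mu_P)$, contrary to (4).

Suppose that no occurrence in $C$ is selected. Each of its three states $p_j$ then has an outgoing transition with label $(c,\gamma_C)$, so these states coincide. From this state there are paths carrying
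$$(c,\gamma_C\alpha_C),\qquad(cc0,\gamma_C\alpha_C\beta_C),\qquad(cc1,\gamma_C\alpha_C\beta'_C).$$
By (2), the last two paths begin with the first and continue with a common transition. The output of that transition is a nonempty prefix of both $\beta_C$ and $\beta'_C$, which is impossible. Thus the selected literals can all be made true, and they satisfy every clause.

Conversely, given a satisfying assignment, select one true occurrence in each clause $C$. Let $q_F$ be final, and take the following transitions.

- For the selected $j$, take $(q_0,\iota_j,o_j\gamma_C,p_j)$, and take $(p_j,x,y,q_F)$ for each of its tails $(x,y)$.
- For each other $j$ in $C$, take $(q_0,\iota_j,o_j,p_C)$, and take $(p_C,d_P,\gamma_Cy,q_F)$ for each of its tails $(d_P,y)$.
- If the first occurrence is selected, take $(p_C,cc,\gamma_C\alpha_C,s_C)$, $(s_C,0,\beta_C,q_F)$ and $(s_C,1,\beta'_C,q_F)$.
- Otherwise, take $(p_C,c,\gamma_C\alpha_C,s_C)$ and make $s_C$ final. Add $(s_C,c1,\beta'_C,q_F)$ if the second occurrence is selected, and $(s_C,c0,\beta_C,q_F)$ if the third is.

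This FST accepts $R$ and satisfies (1) and (2). A label $(d_P,\mu_P)$ occurs at most once, because complementary occurrences are not both selected. A label $(d_P,\gamma_C)$ occurs at most once, because the members of $P$ lie in different clauses. The other labels are plainly unique. The outputs leaving $p_C$ differ at the second position, and those leaving any other state differ at the first. Hence the FST is a DPDFST. ∎

### 4.3 Negative Data

A *complete presentation* of $L$ lists all pairs in $\Sigma^*\times\Delta^*$, possibly with repetitions, each marked as belonging to $L$ or not. An error is now a misclassification of the next example by the current conjecture.

**Theorem 5.** *Let $M\ge1$, $c=\lceil8\log_2(M(n+1))\rceil$ and $m=\lfloor n/(2c)\rfloor$, and let $E$ be a positive integer less than $\exp(m/5)$. For every algorithm conjecturing FST's, there are a DPDFST and a complete presentation of its language such that:*

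- *the DPDFST has at most $4n+1$ transitions, each carrying at most four symbols;*
- *the first $E$ examples have length at most $5n+3$;*
- *either the algorithm errs on all these examples, or one of $T_0,\dots,T_{E-1}$ has more than $M$ transitions.*

*Hence, over unbounded alphabets, DPDFST's are not polynomial time identifiable in the limit from complete presentations, even with arbitrary FST's as conjectures.*

*Proof.* For $\theta\in\{1,\dots,c\}^m$, let $J_\theta$ consist of the pairs $\langle u_1v_1\cdots u_mv_m\rangle$ in which, for every $i$, the blocks $u_i,v_i\in\{0,1\}^c$ agree at position $\theta_i$.

A two-track automaton checks this condition one bit at a time. It stores the chosen bit of $u_i$ in its choice of track, compares it with the chosen bit of $v_i$, and enters $q_F$ after $2cm\le n$ bits. Lemma 1 gives a DPDFST of the required size. For $u=u_1\cdots u_m$, the *diagonal pair* $\langle u_1u_1\cdots u_mu_m\rangle$ belongs to every $J_\theta$.

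Let $H$ be an FST with at most $M$ transitions that accepts all diagonal pairs. We claim that $H$ accepts a pair of length at most $5n+3$ that belongs to $J_\theta$ for at most a fraction $\exp(-m/5)$ of the vectors $\theta$.

Delete the transitions with inputs longer than $n+1$, and divide the others so that each reads at most one input symbol. At most $M(n+1)\le2^{c/8}$ transitions result. For each $u\in\{0,1\}^{cm}$, fix a successful path for its diagonal pair. Record the transition that reads the last symbol of each of the $2m$ blocks. There are at most $2^{cm/4}$ possible records, so at least $2^{3cm/4}$ strings share one. By the entropy bound, a Hamming ball of radius $cm/5$ has at most $2^{0.73cm}$ members. Thus two strings $u,u'$ with the same record have distance greater than $cm/5$.

Cut their paths after the first $2m-1$ recorded transitions. Join the odd pieces of the path for $u$ to the even pieces of the path for $u'$. This gives a successful path with the same input as $\langle u_1u'_1\cdots u_mu'_m\rangle$. Its pair has length at most $(n+1)+2(2n+1)=5n+3$. If $d_i$ is the distance between $u_i$ and $u'_i$, the fraction of vectors $\theta$ for which this pair lies in $J_\theta$ is at most
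$$\prod_{i=1}^m(1-d_i/c)\le\exp(-m/5).$$
This proves the claim.

Choose the first $E$ examples as follows. If the current conjecture has more than $M$ transitions, present any diagonal pair as positive. Otherwise, present a diagonal pair that it rejects as positive, if there is one. If there is none, present the pair from the claim as negative. The negative examples exclude at most a fraction $E\exp(-m/5)<1$ of the vectors $\theta$. Choose a remaining $\theta$ and complete the presentation for $J_\theta$.

Finally, suppose that a polynomial time algorithm exists, and take $|\Sigma|=2$ and $|\Delta|=3n$. Choose $E=n^{O(1)}$ larger than its error bound for the above target sizes and example lengths. Its update time bounds the sizes of its first $E$ conjectures by some $M=n^{O(1)}$. Then $m=\Omega(n/\log n)$, so $E<\exp(m/5)$ for large $n$. This contradicts the first part of the theorem. ∎

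## References

1. Ambainis, A., Jain, S., Sharma, A.: Ordinal mind change complexity of language identification. Theoretical Computer Science 220(2), 323–343 (1999)
2. Angluin, D.: Negative results for equivalence queries. Machine Learning 5, 121–150 (1990)
3. Berstel, J.: Transductions and Context-Free Languages. Teubner, Stuttgart (1979)
4. Bex, G.J., Gelade, W., Neven, F., Vansummeren, S.: Learning deterministic regular expressions for the inference of schemas from XML data. ACM Trans. on the Web 4(4) (2010); arXiv:1004.2372
5. Gold, E.M.: Language identification in the limit. Information and Control 10(5), 447–474 (1967)
6. Motoki, T., Shinohara, T., Wright, K.: The correct definition of finite elasticity: corrigendum to identification of unions. In: COLT 1991, p. 375. Morgan Kaufmann (1991)
7. Oncina, J., García, P., Vidal, E.: Learning subsequential transducers for pattern recognition interpretation tasks. IEEE Trans. on Pattern Analysis and Machine Intelligence 15(5), 448–458 (1993)
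8. Shinohara, T.: Rich classes inferable from positive data: length-bounded elementary formal systems. Information and Computation 108(2), 175–186 (1994)
9. Wakatsuki, M., Tomita, E.: Polynomial time identification of strict prefix deterministic finite state transducers. In: Sempere, J.M., García, P. (eds.) ICGI 2010. LNCS (LNAI), vol. 6339, pp. 313–316. Springer, Heidelberg (2010)
10. Wright, K.: Identification of unions of languages drawn from an identifiable class. In: COLT 1989, pp. 328–333. Morgan Kaufmann (1989)
11. Yokomori, T.: On polynomial-time learnability in the limit of strictly deterministic automata. Machine Learning 19, 153–179 (1995)
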